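\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PUT}{\mathrm{PUT}}

\begin{document}

\title{Optimal Privacy-Utility Trade-Offs in Interactive LDP:\\ Maximal Protocols and Iterated Staircases}
\author{Claude}
\date{Autonomous unpublished manuscript}
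\maketitle

\begin{abstract}
For one user, the Blackwell-maximal channels under local differential privacy (LDP) correspond one-to-one to the points of a polytope.
Nam, Park, and Lee used this fact to reduce the optimal privacy--utility trade-off (PUT) of a general decision problem to a finite-dimensional optimization, and left the case of several users open.
We extend the correspondence, the reduction, and its refinement under symmetry to any number of interacting users, each of whom sends a bounded number of messages in a possibly adaptive order.
The polytope is generated by an explicit finite dictionary of local randomizers.
A user's dictionary depends only on her alphabet, the privacy level, and the number $k$ of messages she sends.
The dictionary is exactly minimal: for every alphabet with at least three symbols, there is a decision problem in which every optimal protocol uses all of its entries.
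For such alphabets its size is doubly exponential in $k$.
As a consequence, for a fixed alphabet and fixed $k$, the exact optimal PUT with $n$ i.i.d.\ users is the value of a linear program of size polynomial in $n$.
We also obtain closed-form PUTs for two-user testing and estimation problems, and show that the symmetry reduction can fail without public randomness.
\end{abstract}

\section{Introduction}\label{sec:intro}
Statistical inference often relies on data that individuals are unwilling to hand over.
Local differential privacy (LDP) \cite{KLNRS,DJW} protects them by requiring that whatever they release be almost equally likely under every value of their data.
The noise that this requires makes decisions less accurate.
One therefore wants to know the optimal privacy--utility trade-off (PUT), and which mechanisms attain it.

Nam, Park, and Lee \cite{NPL} give a general answer for one user who sends one message.
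Every risk that obeys the data processing inequality (DPI) can be optimized over the LDP channels that are maximal in the Blackwell order.
These channels form a polytope, and symmetry shrinks the polytope further \cite[Thms.~4, 5, 11]{NPL}.
Applications of LDP, however, involve many users.
The first open direction in \cite{NPL} asks what survives in that setting, even when the users do not interact.

Interaction adds a new difficulty.
A user who speaks several times has one privacy budget for the whole conversation.
Her early messages should in general not be maximal, because a maximal message leaves her nothing to say later.
The one-user theory does not tell us what those messages should be.
This paper determines them exactly, and uses the answer to extend the three theorems above to interactive protocols.

\subsection{Related Work}
Staircase mechanisms and the associated linear program are due to Kairouz, Oh, and Viswanath \cite{KOV16}.
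Their maximality was established in \cite{ChaiNayak,Fernandes}, and \cite{NPL} combined it with functional properties of risks and with group symmetry.
More recent work gives structural results and efficient algorithms for testing two hypotheses \cite{GNCI} or several \cite{Ravi}.
These results all concern a single report.

For several users, the closest exact result is that of Kairouz, Oh, and Viswanath \cite{KOV14}: when every user holds one bit, non-interactive randomized response is optimal among all interactive protocols.
They use the product form of transcript probabilities, as we do, and leave larger alphabets open.
Sharp asymptotic constants are known for particular tasks, such as distribution estimation \cite{YeBarg}.
Interaction cannot be ignored in general, since letting users speak repeatedly can reduce the sample complexity exponentially \cite{JMNR,JMR}.

Several of our tools come from other fields.
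Viewing a message as a splitting of a posterior goes back to Aumann and Maschler \cite{AM}, and viewing a conversation as a martingale of posteriors to Aumann and Hart \cite{AH}.
The resulting recursions appear in interactive source coding \cite{MaIshwar} and in secure computation, where Basu et al.\ \cite{BKMN22,BKMN26} study them by real algebraic and convex geometry.
Leung, Winter, and Yu \cite{LWY} bound the number of outcomes per step in quantum protocols.
Such a bound limits the size of a message, but still leaves a continuum of possible messages.
Our Lemma~\ref{lem:refine} is a form of the chamber decomposition behind the fiber polytopes of Billera and Sturmfels \cite{BS}.
Iterated intersections of planar segments are studied in \cite{GK}, and Cooper and Walters \cite{CW} used incidence bounds to prove doubly exponential growth for iterated intersections of lines.

\subsection{Our Contributions}
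We allow any number of users, any finite alphabets, any $\epsilon>0$, and any rule on the order of speaking under which each user sends a bounded number of messages.

1) Theorem~\ref{thm:main} gives a one-to-one correspondence between the maximal LDP protocols and an explicit polytope, and shows that every LDP protocol is dominated by a maximal one.
The polytope is generated by protocols whose messages come from a finite \emph{dictionary}.
A user's dictionary does not depend on the decision problem, the number of users, their alphabets, or the order of speaking.
The case of one user and one message is \cite[Thm.~5]{NPL}, and the case of binary alphabets recovers \cite{KOV14}.

2) Theorem~\ref{thm:minimal} shows that no entry can be removed from the dictionary.
Proposition~\ref{prop:size} shows that, with three or more symbols, the dictionary for $k$ messages has size $2^{2^{\Theta(k)}}$.

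3) Theorem~\ref{thm:sym} extends the symmetry reduction of \cite{NPL}, and also allows symmetries that permute the users.
For i.i.d.\ data, Theorem~\ref{thm:flow} and Corollary~\ref{cor:iid} then give the exact finite-sample PUT as a linear program of size polynomial in the number of users.
These reductions use public randomness.
Section~\ref{sec:PE} shows that the symmetry reduction is false for the product channels considered in the open question of \cite{NPL}, already with two users.

\subsection{Organization of the Paper}
Section~\ref{sec:pre} sets up the geometry and the distributed model.
Section~\ref{sec:main} contains the main results, and Section~\ref{sec:app} solves two examples.
Section~\ref{sec:conc} discusses what remains to be done.
Three proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We fix $\epsilon>0$ and write $E:=e^\epsilon$ and $[n]:=\{1,\dots,n\}$.
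All alphabets are finite.
For a vector $v$, the average of its entries is $\langle v\rangle$.
Products of vectors are entrywise, $\one$ is the all-one vector, and $\one_y$ is the indicator of a set $y$.

A channel is a column-stochastic matrix.
We write $Q\precsim Q'$, and say that $Q'$ dominates $Q$, if $Q=WQ'$ for some channel $W$.
This is the Blackwell order.
We write $Q\sim Q'$ if each dominates the other.
Relabeling rows, deleting zero rows, and merging proportional rows preserve the equivalence class \cite[Lem.~9]{NPL}.
For a class $\cQ$, we denote by $\max(\cQ)$ the members that are equivalent to every member dominating them.

\subsection{Convex Geometry}
Let $\cZ$ be an alphabet of size $m\ge2$, and put
\begin{equation}
K:=\{v\in\mathbb{R}_+^{\cZ}\mid \langle v\rangle=1,\ v(z)\le Ev(z')\text{ for all }z,z'\}.
\end{equation}
This is a polytope of dimension $m-1$.
Its points have positive entries, and $\one$ lies in its relative interior.
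By \cite[Lem.~10]{NPL}, its vertices are exactly the \emph{staircases}
\begin{equation}
s_y:=\frac{\one+(E-1)\one_y}{1+(E-1)|y|/m},\qquad y\in\cB(\cZ):=2^{\cZ}\setminus\{\emptyset,\cZ\}.
\end{equation}

\begin{definition}[Split]
A split of $v\in K$ is a finitely supported probability distribution on $K$ with mean $v$.
For a finite set $N\subset K$, the set of splits of $v$ supported in $N$ is denoted by $D(v,N)$.
\end{definition}

The set $D(v,N)$ is a polytope in standard form.
Its vertices are therefore the splits with affinely independent support \cite[Ch.~2]{BT}, and each has at most $m$ atoms.
A split $p$ of $v$ defines the randomizer
\begin{equation}\label{eq:randomizer}
W_{v,p}(u|z):=\frac{p(u)\,u(z)}{v(z)},\qquad u\in\supp p,\quad z\in\cZ.
\end{equation}

\subsection{Distributed Privacy-Preserving Statistical Decision-Making}
There are $n$ users.
User $i$ holds $X_i\in\cX_i$, where $m_i:=|\cX_i|\ge2$, and we put $\cX:=\prod_i\cX_i$.
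We write $K_i$ for the polytope $K$ over $\cX_i$.

\begin{definition}[Pattern and protocol]
Fix integers $k_1,\dots,k_n\ge1$.
A pattern is a non-empty set $\Sigma$ of sequences of non-empty subsets of $[n]$ such that, in each sequence, user $i$ belongs to exactly $k_i$ terms.

A $\Sigma$-protocol proceeds in steps.
In each step, a finitely valued public random variable is drawn without access to the data and added to the history.
A set $I$ of speakers is then chosen as a function of the history, so that the sets chosen so far form a prefix of a member of $\Sigma$.
Each $i\in I$ independently broadcasts the output of a randomizer applied to $X_i$.
The randomizer may depend on the history.
The protocol ends when the sequence of sets belongs to $\Sigma$.
\end{definition}

Two patterns will be of particular interest.
The pattern $\Sigma_k^{\mathrm{rd}}$ consists of the single sequence $([n],\dots,[n])$ of length $k$, so $k=1$ gives non-interactive protocols with public randomness.
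The pattern $\Sigma_k^{\mathrm{all}}$ consists of all sequences with $k_1=\dots=k_n=k$.
Since messages may be constant, it covers every fully interactive protocol with at most $k$ messages per user, and $k=1$ gives sequential interaction.
Private memory would add nothing, because a user can sample each message from its conditional law given her input and the history.

The channel $Q$ of a protocol maps $x\in\cX$ to the complete history $\tau$.

\begin{definition}[LDP protocol]
A protocol is $\epsilon$-LDP if $Q_{\tau,x}\le EQ_{\tau,x'}$ for all $\tau$ and all $x,x'$ that differ in one coordinate.
The class of channels equivalent to the channel of an $\epsilon$-LDP $\Sigma$-protocol is denoted by $\cQ_\Sigma$.
\end{definition}

A decision problem consists of a model $P_{X|\vartheta}$ on $\cX$ with parameter space $\Theta$, a decision space $\mathcal{A}$, and a bounded loss $l(\theta,a)$.
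The inputs of different users may be dependent.
Optimizing the decision rule for a channel $Q$ gives the Bayesian risk $R_{\mathrm B}^*(Q)$ under a prior $\lambda$, or the minimax risk $R_{\mathrm M}^*(Q)$.
For any real-valued function $R^*$ of the channel, we define
\begin{equation}
\PUT(\Sigma):=\inf_{Q\in\cQ_\Sigma}R^*(Q).
\end{equation}
We use three properties from \cite{NPL}.
\begin{itemize}
\item \emph{DPI}: $Q\precsim Q'$ implies $R^*(Q)\ge R^*(Q')$.
\item \emph{Direct-sum quasi-convexity (DS-QCVX)}: $R^*(\bigoplus_jp_jQ^{(j)})\le\max_jR^*(Q^{(j)})$ for every probability vector $(p_j)$, where $\bigoplus$ stacks rows.
\item \emph{Concavity (CCV)}: $R^*$ is concave on the channels with any fixed output alphabet.
\end{itemize}
By \cite[Prop.~3, Rem.~1]{NPL}, applied with raw data alphabet $\cX$, the risk $R_{\mathrm B}^*$ has all three properties and $R_{\mathrm M}^*$ has the first two.

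To describe a protocol geometrically, we run it on independent uniform inputs and write $\mathbb{P}$ and $\mathbb{E}$ for this experiment.
This is only a normalization and has no relation to the model.
After a history $\tau$ with $\mathbb{P}(\tau)>0$, the \emph{state} of user $i$ is the vector $V_i(\tau):=m_i\mathbb{P}(X_i=\cdot\mid\tau)$.
Other histories are impossible under every input, and we discard them.
For a tuple $v=(v_1,\dots,v_n)$, put $v[x]:=\prod_iv_i(x_i)$.
The next lemma is standard (cf.\ \cite{AM,KOV14}) and is proved in the Appendix.

\begin{lemma}\label{lem:state}
Every protocol has the following properties.
\begin{enumerate}
\item The probability of a history $\tau$ given $x$ is $\mathbb{P}(\tau)V(\tau)[x]$. All states are initially $\one$.
\item A state changes only when its user speaks, and the new state depends only on the history and her own message. Given the history, the new states of the speakers are independent under $\mathbb{P}$, and their means are the current states.
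\item The protocol is $\epsilon$-LDP if and only if $V_i(\tau)\in K_i$ for all $i$ and all histories $\tau$.
\item If a user in state $v\in K_i$ applies $W_{v,p}$, then her output has law $p$ under $\mathbb{P}$ and equals her new state.
\end{enumerate}
\end{lemma}

Thus every message of an LDP protocol induces a split of the sender's state, and every split is induced by some message.

\section{Main Results}\label{sec:main}
We first characterize the maximal protocols through a dictionary, then show that the dictionary is minimal, and finally exploit symmetry.

\subsection{Characterizing Maximal LDP Protocols}\label{sec:max}
For a finite set $N\subset K$ with $\conv N=K$ and a point $v\in K$, define
\begin{equation}
C_N(v):=\bigcap_{B\subseteq N:\ v\in\conv B}\conv B,
\qquad
N':=\{u\in K\mid C_N(u)=\{u\}\}.
\end{equation}
In words, $N'$ consists of the points that can be isolated by intersecting convex hulls of subsets of $N$.
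It is finite, since each of its points is determined by a family of subsets of $N$.
It contains $N$, since $B$ may be a singleton.

\begin{definition}[Iterated staircases]
Let $\cN_0:=\{s_y\mid y\in\cB(\cZ)\}$ and $\cN_{j+1}:=\cN_j'$.
\end{definition}

If $m=2$, then $\cN_j=\cN_0$ for all $j$.
If $m=3$, then $K$ is a hexagon, and $\cN_1$ consists of its $6$ vertices and the $13$ crossing points of its diagonals.
Up to scaling and permutation of the entries, the crossing points are
\begin{equation*}
(1,1,1),\quad (2,\,E+1,\,E+1),\quad (2E,\,E+1,\,E+1),\quad (E^2+2E,\,E^2+E+1,\,2E+1).
\end{equation*}
We will show that a message which is followed by $j$ more from the same user can be taken to leave her in $\cN_j$.

\begin{definition}[Dictionary]
For a user with alphabet $\cZ$ who sends $k$ messages, put $L_0:=\{\one\}$ and $L_t:=\cN_{k-t}$ for $t\in[k]$.
Her dictionary is
\begin{equation}
\cD_k:=\{(t,v,p)\mid t\in[k],\ v\in L_{t-1},\ p\text{ is a vertex of }D(v,L_t)\}.
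\end{equation}
A \emph{dictionary protocol} is a $\Sigma$-protocol without public randomness in which a user in state $v$ always produces her $t$-th message by $W_{v,p}$, for an entry $(t,v,p)$ of her dictionary chosen as a function of the history.
\end{definition}

There are finitely many dictionary protocols.
By Lemma~\ref{lem:state}, each is $\epsilon$-LDP and leaves every user in a staircase.
Put $\cB:=\prod_i\cB(\cX_i)$ and $s_{\by}:=(s_{y_1},\dots,s_{y_n})$ for $\by\in\cB$.
We say that a protocol has \emph{final law} $\mu$, where $\mu$ is a distribution on $\cB$, if its final tuple of states equals $s_{\by}$ with $\mathbb{P}$-probability $\mu(\by)$ for every $\by$.
Merging proportional rows shows that its channel is then equivalent to the channel
\begin{equation}
Q^{(\mu)}_{\by,x}:=\mu(\by)\,s_{\by}[x].
\end{equation}

\begin{definition}[Maximal protocol polytope]
The polytope $\cS_\Sigma\subset\mathbb{R}^{\cB}$ is the convex hull of the final laws of the dictionary protocols.
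\end{definition}

\begin{theorem}\label{thm:main}
For every pattern $\Sigma$, the map $\mu\mapsto Q^{(\mu)}$ is a one-to-one correspondence between $\cS_\Sigma$ and $\max(\cQ_\Sigma)/\!\sim$.
Moreover, every channel in $\cQ_\Sigma$ is dominated by $Q^{(\mu)}$ for some $\mu\in\cS_\Sigma$.
\end{theorem}

The proof is at the end of this subsection.
Its main step is that a user can move to an iterated staircase \emph{before} she hears what the others will say, without losing any option for her later messages.

For $n=k_1=1$ we have $\cS_\Sigma=D(\one,\cN_0)$, which is the polytope of \cite[Thm.~5]{NPL} with rescaled coordinates.
If all alphabets are binary, then the first message of each user is randomized response and the others are constant.
In that case $\cS_\Sigma$ is a single point, in agreement with \cite{KOV14}.
Since $Q^{(\mu)}$ is linear in $\mu$, the theorem has the following immediate consequence.

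\begin{corollary}\label{cor:PUT}
If $R^*$ satisfies the DPI, then
\begin{equation}
\PUT(\Sigma)=\inf_{\mu\in\cS_\Sigma}R^*(Q^{(\mu)}).
\end{equation}
If $R^*$ also satisfies CCV, then one of the finitely many dictionary protocols is optimal.
In particular, every Bayesian problem has an optimal protocol with no public randomness in which each randomizer of user $i$ has at most $m_i$ outputs.
\end{corollary}

\subsubsection{A common refinement of splits}
The following lemma gives one split of $v$ through which all splits of $v$ over $N$ can be routed.

\begin{lemma}\label{lem:refine}
Let $N\subset K$ be finite with $\conv N=K$.
For every $v\in K$, there is $\rho\in D(v,N')$ such that
\begin{equation}\label{eq:minkowski}
D(v,N)=\sum_{u\in N'}\rho(u)\,D(u,N),
\end{equation}
where the right-hand side is a Minkowski sum.
\end{lemma}

\begin{IEEEproof}
By Carath\'eodory's theorem, $C_N(u)$ is the intersection of those simplices with vertices in $N$ that contain $u$ in their relative interior.
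Hence every $u\in K$ lies in the relative interior of $C_N(u)$.

Let $u$ be a vertex of the polytope $C_N(v)$.
Every $\conv B$ that contains $v$ also contains $u$, so $C_N(u)\subseteq C_N(v)$.
Then $u$ is both an extreme point and a relative interior point of $C_N(u)$, which forces $C_N(u)=\{u\}$.
All vertices of $C_N(v)$ therefore lie in $N'$.
Let $\rho$ be a split of $v$ over these vertices.

Both sides of \eqref{eq:minkowski} are polytopes, so it suffices to compare their support functions.
Fix $\psi:N\to\mathbb{R}$, and let $H(u):=\max_{p\in D(u,N)}\sum_wp(w)\psi(w)$.
By linear programming duality, there is an affine function $\ell$ with $\ell\ge\psi$ on $N$ and $\ell(v)=H(v)$.
Put $B:=\{w\in N\mid\ell(w)=\psi(w)\}$.
A maximizing split of $v$ is supported in $B$, so $v\in\conv B$ and $C_N(v)\subseteq\conv B$.
We have $H\le\ell$ on $K$, with equality on $\conv B$.
Consequently,
\begin{equation*}
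H(v)=\ell(v)=\sum_u\rho(u)\ell(u)=\sum_u\rho(u)H(u),
\end{equation*}
which is the required equality of support functions.
\end{IEEEproof}

\subsubsection{Reduction to the dictionary}
We now apply Lemma~\ref{lem:refine} once for each message, starting from the last.

\begin{proposition}\label{prop:dictionary}
A distribution $\mu$ on $\cB$ is the final law of an $\epsilon$-LDP $\Sigma$-protocol if and only if $\mu\in\cS_\Sigma$.
\end{proposition}

\begin{IEEEproof}
($\Leftarrow$) Use the first public draw to select a dictionary protocol.

($\Rightarrow$) Fix $\phi:\cB\to\mathbb{R}$.
By the separating hyperplane theorem, it suffices to find a dictionary protocol whose final law gives $\phi$ an expectation of at least $\sum_{\by}\mu(\by)\phi(\by)$.

For each prefix $\sigma$ of a member of $\Sigma$, we define $h_\sigma:\prod_iK_i\to[-\infty,\max\phi]$.
If $\sigma\in\Sigma$, let $h_\sigma(s_{\by}):=\phi(\by)$, and let $h_\sigma:=-\infty$ at all other points.
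Otherwise, let
\begin{equation}\label{eq:bellman}
h_\sigma(v):=\sup_{I,\,(p_i)_{i\in I}}\ \sum_{w_I}\Big(\prod_{i\in I}p_i(w_i)\Big)\,h_{\sigma I}(w_I,v_{-I}).
\end{equation}
Here $I$ ranges over the sets for which $\sigma I$ is again a prefix, $p_i$ ranges over the splits of $v_i$, and $v_{-I}$ denotes the states of the users outside $I$.
Throughout the proof, terms of weight zero are omitted.
Lemma~\ref{lem:state} and backward induction show that, in a protocol with final law $\mu$, the conditional expectation of $\phi$ after a history with prefix $\sigma$ and states $v$ is at most $h_\sigma(v)$.
In particular,
\begin{equation}\label{eq:upper}
\sum_{\by}\mu(\by)\phi(\by)\le h_\emptyset(\one,\dots,\one).
\end{equation}

Fix a user $i$, and let $\cN_j$ refer to her alphabet.
For $w\in K_i$, choose any $\rho_0^w\in D(w,\cN_0)$.
For $j\ge1$, let $\rho_j^w\in D(w,\cN_j)$ be given by Lemma~\ref{lem:refine} with $N=\cN_{j-1}$.
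We claim that if user $i$ has $j$ messages left after $\sigma$, then for all $v$,
\begin{equation}\label{eq:claim}
h_\sigma(v)\le\sum_u\rho_j^{v_i}(u)\,h_\sigma(u,v_{-i}).
\end{equation}

We use backward induction on $\sigma$.
If $\sigma\in\Sigma$, then $j=0$.
Either $v_i$ is a vertex of $K_i$, so that $\rho_0^{v_i}$ is the point mass at $v_i$, or the left-hand side is $-\infty$.
The claim holds in both cases.

Now let $\sigma\notin\Sigma$, and fix a choice of $I$ and of splits in \eqref{eq:bellman}.
Let $f(w)$ be the expectation of $h_{\sigma I}$ when the state of user $i$ is $w$, the other speakers use the chosen splits, and all remaining states are unchanged.

If $i\notin I$, then the value of this choice is $f(v_i)$.
The induction hypothesis gives $f(v_i)\le\sum_u\rho_j^{v_i}(u)f(u)$, because $\rho_j^{v_i}$ does not depend on the other states.
Also, $f(u)\le h_\sigma(u,v_{-i})$ by \eqref{eq:bellman}.

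If $i\in I$, then the value is $\sum_wp_i(w)f(w)$.
User $i$ has $j-1$ messages left after $\sigma I$, so the induction hypothesis gives
\begin{equation}\label{eq:round}
\sum_wp_i(w)f(w)\le\sum_w\tilde p(w)f(w),
\qquad
\tilde p:=\sum_wp_i(w)\rho_{j-1}^w\in D(v_i,\cN_{j-1}).
\end{equation}
By \eqref{eq:minkowski}, we can write $\tilde p=\sum_u\rho_j^{v_i}(u)q_u$ with $q_u\in D(u,\cN_{j-1})$.
Since $q_u$ is a split of $u$, \eqref{eq:bellman} gives $\sum_wq_u(w)f(w)\le h_\sigma(u,v_{-i})$.

In both cases the value is at most the right-hand side of \eqref{eq:claim}.
Taking the supremum proves the claim, and hence \eqref{eq:round} holds for every user at every prefix.

By \eqref{eq:round}, we may replace the split of a speaker by an element of $D(v_i,\cN_{j-1})$ without lowering the value.
The value is affine in that split, so we may further replace it by a vertex of this polytope.
Doing this for one speaker at a time shows that the supremum in \eqref{eq:bellman} is attained at such vertices, of which there are finitely many.
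For the $t$-th message of user $i$ we have $j-1=k_i-t$, so $\cN_{j-1}=L_t$.
Following these maximizers from $(\one,\dots,\one)$ thus gives a dictionary protocol under which $\phi$ has expectation $h_\emptyset(\one,\dots,\one)$.
Together with \eqref{eq:upper}, this completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:dictionary} shows that $Q^{(\mu)}\in\cQ_\Sigma$ for $\mu\in\cS_\Sigma$.

We first prove domination.
Take an LDP $\Sigma$-protocol.
After drawing her last message, each user can compute her resulting state $v$.
Let her append to that message the output of $W_{v,p}$ for some $p\in D(v,\cN_0)$, and let all later steps ignore the appended part.
By Lemma~\ref{lem:state}, this is an LDP $\Sigma$-protocol that leaves every user in a staircase.
Its final law $\mu$ lies in $\cS_\Sigma$ by Proposition~\ref{prop:dictionary}.
Deleting the appended parts recovers the original channel, which is therefore dominated by $Q^{(\mu)}$.
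In particular, every maximal channel is equivalent to some $Q^{(\mu)}$.

Next, let $\mu\in\cS_\Sigma$ and suppose that $Q^{(\mu)}=W\tilde Q$, where $\tilde Q_{\tau,x}=\mathbb{P}(\tau)V(\tau)[x]$ is the channel of an LDP protocol.
Averaging the $\by$-th row over all coordinates of $x$, and then over all coordinates except the $i$-th, gives
\begin{equation*}
\mu(\by)=\sum_\tau W_{\by,\tau}\mathbb{P}(\tau),
\qquad
\mu(\by)s_{y_i}=\sum_\tau W_{\by,\tau}\mathbb{P}(\tau)V_i(\tau).
\end{equation*}
Since $s_{y_i}$ is a vertex of $K_i$, the inequality $W_{\by,\tau}>0$ forces $V(\tau)=s_{\by}$.
The columns of $W$ sum to one and the tuples $s_{\by}$ are distinct, so $W_{\by,\tau}$ is the indicator of $V(\tau)=s_{\by}$.
Hence the protocol has final law $\mu$, and $\tilde Q\sim Q^{(\mu)}$.
This proves that $Q^{(\mu)}$ is maximal.
Applied to a protocol with final law $\mu'$, the same argument shows that $Q^{(\mu)}\sim Q^{(\mu')}$ implies $\mu=\mu'$.
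\end{IEEEproof}

\begin{remark}
The proofs above use only that $K_i$ is a polytope of positive mean-one vectors containing $\one$, with vertex set $\cN_0$.
Theorem~\ref{thm:main} therefore also holds with user-dependent privacy levels and with metric privacy constraints \cite{Fernandes}, once the staircases are replaced by the corresponding vertices.
\end{remark}

\subsection{Minimality and Size of the Dictionary}\label{sec:minimal}
We say that a protocol \emph{uses} the entry $(t,v,p)$ for a given user if, after some history of positive probability, her state is $v$ and her $t$-th message induces the split $p$.

\begin{theorem}\label{thm:minimal}
Let $|\cZ|\ge3$ and $k\ge1$.
There is a Bayesian problem with $k+1$ users and a fixed order of speaking, in which one user has alphabet $\cZ$ and sends $k$ messages, such that every optimal $\epsilon$-LDP protocol uses every entry of $\cD_k$ for that user.
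\end{theorem}

The size of $\cD_k$ is thus an intrinsic feature of interactive LDP.
The next proposition, proved in the Appendix, gives its order of growth.
It shows in particular that no finite dictionary serves all $k$ once $m\ge3$.

\begin{proposition}\label{prop:size}
We have $|\cN_j|\le2^{m^{2j+1}}$ and $|\cD_k|\le k|\cN_{k-1}|^{m+1}$.
For fixed $m\ge3$ and $\epsilon>0$, we have $\log\log|\cD_k|=\Theta(k)$ as $k\to\infty$.
\end{proposition}

To prove Theorem~\ref{thm:minimal}, we let another user speak before each message of the given user.
That user records the current state of the given user and issues a random challenge, which the next message must meet.
The following lemma lets a loss function enforce such rules.

\begin{lemma}\label{lem:support}
For every non-empty $\cF\subseteq\cB$, there is a Bayesian problem in which every LDP protocol has $R_{\mathrm B}^*\ge0$, with equality if and only if its final tuple of states always lies in $\{s_{\by}\mid\by\in\cF\}$.
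\end{lemma}

\begin{IEEEproof}
For $v\in K$, the average of $v$ on $y$ is at most $E$ times its average off $y$, with equality only if $v=s_y$.
Hence $s_y$ is the unique maximizer of $\langle v\one_y\rangle$ on $K$.
Let $X=\vartheta$ be uniform on $\cX$, let $\mathcal{A}=\cF$, and let
\begin{equation*}
l(x,\by):=1-\prod_i\frac{\one_{y_i}(x_i)}{\langle s_{y_i}\one_{y_i}\rangle}.
\end{equation*}
The posterior expected loss of the decision $\by$ is $1-\prod_i\langle V_i\one_{y_i}\rangle/\langle s_{y_i}\one_{y_i}\rangle$.
This is non-negative, and it vanishes exactly when $V=s_{\by}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:minimal}]
Call user $k+1$, who has alphabet $\cZ$, the principal, and call the others auditors.
The order of speaking is $1,\,k+1,\,2,\,k+1,\dots,k,\,k+1$.
The sets $L_t$ below are those of the principal.

\emph{The problem.}
Take distinct $z,z'\in\cZ$.
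The segments $[s_{\{z\}},s_{\cZ\setminus\{z\}}]$ and $[s_{\{z'\}},s_{\cZ\setminus\{z'\}}]$ both contain $\one$.
A common point is constant off $z$ and constant off $z'$, so it equals $\one$ because $m\ge3$.
Thus $\one\in\cN_1$, and $L_{t-1}\subseteq L_t'$ for every $t\in[k]$.
For $u\in L_{t-1}$, put $\cC_t(u):=\{B\subseteq L_t\mid u\in\conv B\}$.
Then
\begin{equation}\label{eq:isolate}
\bigcap_{B\in\cC_t(u)}\conv B=\{u\}.
\end{equation}
Since $L_t\in\cC_t(u)$ and $\conv L_t=K$, it follows that $|\cC_t(u)|\ge2$.

Give auditor $t$ the alphabet $\cX_t:=\prod_{u\in L_{t-1}}\cC_t(u)$, and let $y_t(u,B):=\{x\in\cX_t\mid x_u=B\}$.
These are distinct non-empty proper subsets of $\cX_t$.
The staircase of $y_t(u,B)$ equals $c_uE$ where $x_u=B$ and $c_u$ elsewhere, for some $c_u>0$ that does not depend on $B$.
Mixing these staircases with probabilities $q(u,B)$ gives a vector of average one whose $x$-th entry is a constant plus $(E-1)\sum_uc_uq(u,x_u)$.
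The coordinates $x_u$ vary independently, so
\begin{equation}\label{eq:fair}
q\text{ is a split of }\one
\iff
q(u,\cdot)\text{ is constant on }\cC_t(u)\text{ for every }u.
\end{equation}
Let $\cF$ consist of the tuples $(y_1(u_0,B_1),\dots,y_k(u_{k-1},B_k),y)$ such that $u_t\in B_t$ for all $t\in[k]$, where $u_k:=s_y$.
We use the problem of Lemma~\ref{lem:support} for $\cF$.

\emph{The optimal risk is zero.}
When the principal is in state $u\in L_{t-1}$, let auditor $t$ use the uniform distribution on the staircases of $y_t(u,B)$, $B\in\cC_t(u)$.
This is a split of $\one$ by \eqref{eq:fair}.
On seeing $B$, let the principal use any split in $D(u,B)$.
The resulting protocol always ends in $\cF$.

\emph{The records are truthful.}
Consider any optimal protocol, and let $P_t$ be the state of the principal after her $t$-th message, with $P_0=\one$.
By Lemma~\ref{lem:support}, the final state of auditor $t$ is the staircase of some set $y_t(U_{t-1},B_t)$.
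Moreover, $U_t\in B_t$ for all $t\in[k]$, where $U_k:=P_k$.
The pair $(U_{t-1},B_t)$ is determined as soon as auditor $t$ has spoken, since her state does not change afterwards.

We show by backward induction that $P_t=U_t$ for all $t$.
Suppose that $P_t=U_t$, so that $P_t\in B_t$.
The history just before the $t$-th message of the principal determines $B_t$, and the conditional mean of $P_t$ is $P_{t-1}$.
Hence $P_{t-1}\in\conv B_t$.
Now condition on the history just before auditor $t$ speaks, which determines $P_{t-1}$.
By \eqref{eq:fair}, if $U_{t-1}=u$ has positive conditional probability, then so does $(U_{t-1},B_t)=(u,B)$ for every $B\in\cC_t(u)$.
Therefore $P_{t-1}$ lies in every such $\conv B$, and \eqref{eq:isolate} gives $P_{t-1}=u$.
This completes the induction.

\emph{Every entry is used.}
Let $(t,v,p)\in\cD_k$, and suppose that $P_{t-1}=v$ has positive probability.
By the previous step and \eqref{eq:fair}, with positive probability we also have $B_t=\supp p$.
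The principal must then use a split of $v$ supported in $\supp p$.
By affine independence, that split is $p$.

It remains to check that every $v\in L_t$ occurs as $P_t$ with positive probability.
This is clear for $t=0$.
Let $t=1$.
Since $\one$ is in the relative interior of $K$, some split in $D(\one,L_1)$ gives positive mass to $v$, and hence so does some vertex $p$ of $D(\one,L_1)$.
The entry $(1,\one,p)$ is used, so $v$ occurs.
For $t\ge2$, we have $v\in L_t\subseteq L_{t-1}$.
By induction the entry $(t,v,\delta_v)$ is used, where $\delta_v$ is the point mass at $v$, and again $v$ occurs.
\end{IEEEproof}

\subsection{Characterizing Group Invariant Maximal LDP Protocols}\label{sec:sym}
Let $G$ be a group of permutations of $\cX$.
We assume that each $g\in G$ has the form $(gx)_{\pi(i)}=g_i(x_i)$, where $\pi$ is a permutation of the users that maps $\Sigma$ onto itself and each $g_i:\cX_i\to\cX_{\pi(i)}$ is a bijection.
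Identifying $\by$ with $y_1\times\dots\times y_n$ gives an action on $\cB$, and hence on distributions on $\cB$.
For a channel $Q$, put $(gQ)_{\tau,x}:=Q_{\tau,g^{-1}x}$.

We call the class of $Q$ invariant if $gQ\sim Q$ for all $g$, and call $R^*$ invariant if $R^*(gQ)=R^*(Q)$ for all $g$ and $Q$.
If the model and the loss are invariant, then so is $R_{\mathrm M}^*$, and so is $R_{\mathrm B}^*$ under an invariant prior \cite[Prop.~3]{NPL}.
Define the polytope
\begin{equation}
\cS_\Sigma^G:=\{\mu\in\cS_\Sigma\mid g\mu=\mu\text{ for all }g\in G\}.
\end{equation}

\begin{theorem}\label{thm:sym}
The map $\mu\mapsto Q^{(\mu)}$ is a one-to-one correspondence between $\cS_\Sigma^G$ and the invariant classes in $\max(\cQ_\Sigma)/\!\sim$.
If $R^*$ is invariant and satisfies the DPI and DS-QCVX, then
\begin{equation}
\PUT(\Sigma)=\inf_{\mu\in\cS_\Sigma^G}R^*(Q^{(\mu)}).
\end{equation}
If $R^*$ also satisfies CCV, then the infimum is attained at a vertex of $\cS_\Sigma^G$.
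\end{theorem}

The proof is at the end of this subsection.
The gain is largest when $G$ permutes the users, because the dictionary does not grow with $n$.
Suppose that all users have alphabet $\cZ$ and that $\Sigma$ is $\Sigma_k^{\mathrm{rd}}$ or $\Sigma_k^{\mathrm{all}}$.

A \emph{configuration} $\kappa$ records, for $0\le t\le k$ and $v\in L_t$, the number $\kappa(t,v)$ of users who have sent $t$ messages and are in state $v$.
Let $\kappa_0$ be the initial configuration.
A configuration is terminal if all users have sent $k$ messages, in which case it is the type (histogram) of a tuple $\by$.
A \emph{move} $b$ at $\kappa$ records how many users apply each entry of $\cD_k$.
Formally, $b$ is a non-zero vector of non-negative integers with $\sum_pb(t,v,p)\le\kappa(t-1,v)$ for all $t\in[k]$ and $v\in L_{t-1}$, where equality is required for $\Sigma_k^{\mathrm{rd}}$.
The speakers draw their new states independently, which defines a transition probability $T(\kappa'|\kappa,b)$.

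Consider the following equations in non-negative variables $\xi(\kappa,b)$ and $\nu(\kappa)$, where $\nu$ vanishes on non-terminal configurations:
\begin{equation}\label{eq:flow}
\nu(\kappa)+\sum_b\xi(\kappa,b)=\delta_{\kappa_0}(\kappa)+\sum_{\kappa',b}\xi(\kappa',b)\,T(\kappa|\kappa',b)
\qquad\text{for all }\kappa.
\end{equation}
These are the usual occupation-measure equations of a Markov decision process \cite{Altman}.

\begin{theorem}\label{thm:flow}
In this setting, let $G$ be the group of all permutations of the users.
Sending $\mu$ to the law of the type of $\by\sim\mu$ maps $\cS_\Sigma^G$ bijectively onto the set of $\nu$ for which \eqref{eq:flow} has a solution $\xi\ge0$.
The system has at most $(n+1)^c$ variables and equations, where $c$ depends only on $m$ and $k$.
\end{theorem}

The proof is in the Appendix.
Suppose now that the inputs are i.i.d.\ with law $P_\theta$, and for a terminal configuration put
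\begin{equation}
\Lambda_\theta(\kappa):=\prod_{y\in\cB(\cZ)}\Big(\sum_zP_\theta(z)s_y(z)\Big)^{\kappa(k,s_y)}.
\end{equation}
Under $\theta$, the channel $Q^{(\mu)}$ outputs a tuple $\by$ of type $\kappa$ with probability $\mu(\by)\Lambda_\theta(\kappa)$.
The type is therefore a sufficient statistic, with law $\nu(\kappa)\Lambda_\theta(\kappa)$.
Theorems~\ref{thm:sym} and~\ref{thm:flow} now give the following corollary, in which $\omega(\kappa,a)/\nu(\kappa)$ is the decision rule.

\begin{corollary}\label{cor:iid}
For i.i.d.\ inputs and $\Sigma\in\{\Sigma_k^{\mathrm{rd}},\Sigma_k^{\mathrm{all}}\}$, the Bayesian PUT is the minimum of
\begin{equation}
\sum_\kappa\nu(\kappa)\inf_{a\in\mathcal{A}}\int\Lambda_\theta(\kappa)\,l(\theta,a)\,\lambda(d\theta)
\end{equation}
subject to \eqref{eq:flow}.
If $\Theta$ and $\mathcal{A}$ are finite, then the minimax PUT is the minimum of $\max_\theta\sum_{\kappa,a}\omega(\kappa,a)\Lambda_\theta(\kappa)l(\theta,a)$ subject to \eqref{eq:flow}, $\omega\ge0$, and $\sum_a\omega(\kappa,a)=\nu(\kappa)$.
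For fixed $m$ and $k$, the first is a linear program of size polynomial in $n$, and the second is one of size polynomial in $n$, $|\Theta|$, and $|\mathcal{A}|$.
\end{corollary}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sym}]
Relabeling users and symbols turns an LDP $\Sigma$-protocol into another one.
Hence $Q\mapsto gQ$ preserves $\cQ_\Sigma$, and it also preserves the Blackwell order.
Since $s_{\by}[g^{-1}x]=s_{g\by}[x]$, we have $gQ^{(\mu)}\sim Q^{(g\mu)}$.
The relabeled protocol has final law $g\mu$, so $g\cS_\Sigma=\cS_\Sigma$ by Proposition~\ref{prop:dictionary}.
By injectivity in Theorem~\ref{thm:main}, the class of $Q^{(\mu)}$ is invariant if and only if $g\mu=\mu$ for all $g$.

For the second claim, we average as in \cite[Thm.~4]{NPL}.
Given $\mu\in\cS_\Sigma$, the law $\bar\mu:=|G|^{-1}\sum_gg\mu$ lies in $\cS_\Sigma^G$.
Merging proportional rows gives $Q^{(\bar\mu)}\sim\bigoplus_g|G|^{-1}Q^{(g\mu)}$.
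Hence $R^*(Q^{(\bar\mu)})\le\max_gR^*(Q^{(g\mu)})=R^*(Q^{(\mu)})$, and Corollary~\ref{cor:PUT} applies.
Finally, a concave function on a polytope attains its minimum at a vertex.
\end{IEEEproof}

\section{Applications}\label{sec:app}
Corollary~\ref{cor:iid} computes the Bayesian PUT of both examples in \cite[Sec.~IV]{NPL} for any number of users.
Here we give two cases with two users in which the answer has a closed form.

\subsection{Distributed Hypothesis Testing}
Let $\vartheta$ be uniform on $[m]$, let $X_1=X_2=\vartheta$, and use the zero-one loss.
This is the example of \cite[Sec.~IV-A]{NPL} with $\gamma=1$.
Let user 1 speak first and user 2 second, so that $\Sigma=\{(\{1\},\{2\})\}$.

By Corollary~\ref{cor:PUT}, we may assume that the first message leaves user 1 in a staircase $s_y$.
If $|y|=d$, then the posterior of $\vartheta$ equals $E/C$ on $y$ and $1/C$ off $y$, where $C:=m+(E-1)d$.
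For the second message we use a result of \cite{GGKMZ}.
If a symbol has law $\pi_1\ge\dots\ge\pi_m$, then the largest probability of guessing it from an $\epsilon$-LDP report is
\begin{equation*}
\max_{j\in[m]}\frac{E}{E+j-1}(\pi_1+\dots+\pi_j).
\end{equation*}
It is attained by randomized response on the $j$ most likely symbols, with a uniform output among them for any other input.

In our case the expression equals $jE^2/(C(E-1+j))$ for $j\le d$, which increases with $j$.
It equals $E((E-1)d+j)/(C(E-1+j))$ for $j\ge d$, which does not increase with $j$.
So $j=d$ is optimal.
User 1 can obtain any fixed $d\in[m-1]$ by the uniform split over the $d$-subsets.
Therefore,
\begin{equation}
\PUT(\Sigma)=1-\max_{d\in[m-1]}\frac{E^2}{(E-1+d)(E-1+m/d)}.
\end{equation}
The error probability of this protocol does not depend on $\theta$, so the minimax PUT is the same.
If $m=q^2$, then the best choice is $d=q$.
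The optimum is then also attained without interaction, by letting each user apply randomized response to a different base-$q$ digit.

\subsection{Distributed Parametric Estimation}\label{sec:PE}
As in \cite[Sec.~IV-B]{NPL}, let $\vartheta$ be uniform on $[0,2\pi)$, let $l(\theta,a)=1-\cos(\theta-a)$, and let
\begin{equation*}
P_\theta(z)=\frac1m\Big(1+\gamma\cos\Big(\frac{2\pi z}{m}-\theta\Big)\Big),\qquad z\in\mathbb{Z}_m,\quad m\ge3,\quad\gamma\in(0,1].
\end{equation*}
Two users hold i.i.d.\ samples.
Write $\chi(z):=e^{2\pi\mathrm{i}z/m}$, and let $\zeta_j:=\gamma\langle V_j\chi\rangle$, where $V_j$ is the final state of user $j$.
By Lemma~\ref{lem:state}, the probability of $\tau$ under $\theta$ is $\mathbb{P}(\tau)\prod_{j=1}^2(1+\mathrm{Re}(\zeta_je^{-\mathrm{i}\theta}))$.
The average over $\theta$ of $e^{\mathrm{i}\theta}$ times this product over $j$ is $(\zeta_1+\zeta_2)/2$.
Optimizing the decision gives
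\begin{equation}
R_{\mathrm B}^*(Q)=1-\tfrac12\,\mathbb{E}|\zeta_1+\zeta_2|.
\end{equation}

The modulus $|\zeta_j|$ is convex in $V_j$, so it is largest at a staircase.
Among sets of a given size, arcs are best \cite[Sec.~IV-B]{NPL}.
Hence
\begin{equation}\label{eq:L}
|\zeta_j|\le L:=\frac{\gamma(E-1)}{\sin(\pi/m)}\max_{d\in[m-1]}\frac{\sin(\pi d/m)}{m+(E-1)d}.
\end{equation}
Under $\mathbb{P}$, the inputs are independent given $\tau$, so $\mathbb{E}[\zeta_1\overline{\zeta_2}]=\gamma^2\mathbb{E}[\chi(X_1)\overline{\chi(X_2)}]=0$.
The Cauchy--Schwarz inequality now gives $\mathbb{E}|\zeta_1+\zeta_2|\le\sqrt2L$.
Equality holds exactly when $|\zeta_1|=L$ and $\zeta_2=\pm\mathrm{i}\zeta_1$ almost surely.

Suppose that $4$ divides $m$ and that $d=m/2$ attains the maximum in \eqref{eq:L}.
The latter holds for all sufficiently small $\epsilon$, and for $m=4$ it holds whenever $E\le1+2\sqrt2$.
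Let user 1 apply binary randomized response to membership in a half circle, and let user 2 do the same for that half circle shifted by $m/4$.
This attains equality, so for \emph{every} pattern,
\begin{equation}
\PUT(\Sigma)=1-\frac{\sqrt2\,\gamma\tanh(\epsilon/2)}{m\sin(\pi/m)}.
\end{equation}

\begin{remark}
This example shows that the symmetry reduction of \cite{NPL} does not extend to product channels.
The problem is $\mathbb{Z}_m$-invariant, and a product channel is optimal.
For a product of two $\mathbb{Z}_m$-invariant channels, however, $(\zeta_1,\zeta_2)$ and $(\zeta_1,\mathrm{i}\zeta_2)$ have the same law, so the condition for equality fails.
No such product is optimal.
Random shifts drawn separately by the two users increase the risk, whereas the common public shift used in Theorem~\ref{thm:sym} does not.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conc}
The polytope description of maximal LDP channels extends to any number of users with bounded interaction.
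Staircases describe the last message of a user, and iterated staircases describe the earlier ones.
The resulting dictionary suffices for all decision problems, and for one problem all of it is necessary.
We close with two directions.
\begin{itemize}
\item \textit{Smaller dictionaries for specific models}: The exponent in Theorem~\ref{thm:flow} is of the order of $|\cD_k|$, so the linear program is practical only for very small $m$ and $k$. Theorem~\ref{thm:minimal} rules out a smaller universal dictionary, but its auditors have large alphabets. Particular i.i.d.\ models may need far fewer entries.
\item \textit{Private randomness}: Public randomness is unnecessary for Bayesian risks by Corollary~\ref{cor:PUT}, but our minimax reductions use it. An exact treatment of minimax risks without it requires optimization over a non-convex set.
\end{itemize}

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:state}}
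We use induction on the history.
Part 1 holds for the empty history and is unaffected by a public draw.
Suppose that it holds for $\tau$ with states $v$, and that each $i\in I$ sends $w_i$ through a randomizer $W_i$.
Given $x$, the longer history has probability $\mathbb{P}(\tau)v[x]\prod_{i\in I}W_i(w_i|x_i)$.
Averaging over $x$ shows that, given $\tau$, the messages are independent with laws $\pi_i(w_i):=\langle v_iW_i(w_i|\cdot)\rangle$.
By Bayes' rule, the new state of $i\in I$ is $v_iW_i(w_i|\cdot)/\pi_i(w_i)$, and the other states are unchanged.
This proves parts 1 and 2, and substituting \eqref{eq:randomizer} proves part 4.

For part 3, sufficiency follows from part 1.
Conversely, fix a complete history and a user $i$, and choose $x_j$ with $V_j(x_j)>0$ for each $j\ne i$.
The LDP inequalities for these values say that $V_i\in K_i$.
Earlier states are averages of final states, so they also lie in $K_i$. \hfill$\blacksquare$

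\subsection{Proof of Proposition~\ref{prop:size}}
\emph{Upper bound.}
Let $u\in N'$.
As in the proof of Lemma~\ref{lem:refine}, $\{u\}$ is an intersection of simplices with vertices in $N$, each containing $u$ in its relative interior.
Their affine hulls then also meet only in $u$.
Since $\dim K=m-1$, at most $m-1$ of these hulls determine $u$, and each is spanned by at most $m$ points.
Thus $|N'|\le|N|^{m^2}$, and $|\cN_0|\le2^m$ gives the bound on $|\cN_j|$.

An entry $(t,v,p)$ is determined by $t$, $v$, and $\supp p$.
Also, every point of $L_1=\cN_{k-1}$ lies in the support of some vertex of $D(\one,L_1)$, as shown at the end of the proof of Theorem~\ref{thm:minimal}.
Therefore,
\begin{equation*}
|\cN_{k-1}|/m\le|\cD_k|\le k|\cN_{k-1}|^{m+1}.
\end{equation*}

\emph{Lower bound.}
Let $m\ge3$ and partition $\cZ$ into three non-empty blocks.
The mean-one vectors that are constant on the blocks form a plane, which contains six vertices of $K$.
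We work in this plane.
We use repeatedly that if two segments with endpoints in $\cN_j$ meet in exactly one point, then that point lies in $\cN_{j+1}$.
An \emph{$M$-ladder} is a pair $A,B$ of $M$-point sets lying on two non-collinear open rays with a common origin.

We first show that $\bigcup_j\cN_j$ contains arbitrarily large ladders.
Five of the six vertices form a convex pentagon $\Pi$.
Its diagonals bound a convex pentagon $\Pi_1$ in its interior.
Repeating this construction gives an infinite set $S\subset\Pi_1\cap\bigcup_j\cN_j$.
For a vertex $a$ of $\Pi$, let $d_a$ be the diagonal joining its two neighbors.
Every segment from $a$ to a point of $S$ meets $d_a$ in exactly one point.

If two vertices each see $S$ in finitely many directions, then all but finitely many points of $S$ lie on the line through them.
No three vertices are collinear, so at most two vertices have this property.
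Hence at least three of the diagonals $d_a$ contain infinitely many points of $\bigcup_j\cN_j$.
Two of the corresponding vertices are adjacent, and their diagonals cross.
Taking a suitable half of each diagonal gives ladders of every size.

Next, suppose that $\cN_j$ contains an $M$-ladder $A,B$.
Its convex hull is a quadrilateral with $A$ and $B$ on opposite sides.
Among the segments from $A$ to $B$, exactly $\binom M2^2$ pairs cross in the interior.
An interior point lies on at most $M$ of the segments, so there are at least $\binom M2$ distinct crossing points.
They all lie in $\cN_{j+1}$.

Let $d$ be a diagonal of the quadrilateral, and let $r:=|d\cap\cN_{j+2}|$.
The diagonal cuts the quadrilateral into two closed triangles, one containing $A$ and the other $B$.
One of them, say the one containing $B$, contains $P\ge\frac12\binom M2$ crossing points.
Join each of these points to each of the $M-1$ points of $A\setminus d$.
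Each joining segment meets $d$ in exactly one point, which lies in $\cN_{j+2}$.
The segments therefore span at most $Mr$ lines, and each of the $P$ points lies on at least $M-1$ of them.

The Szemer\'edi--Trotter theorem \cite{ST} states that $P$ points and $J$ lines in the plane have at most $C_0((PJ)^{2/3}+P+J)$ incidences, for an absolute constant $C_0$.
Hence
\begin{equation*}
(M-1)P\le C_0\big((PMr)^{2/3}+P+Mr\big).
\end{equation*}
For large $M$, this gives $r\ge c_1\min\{(MP)^{1/2},P\}\ge c_2M^{3/2}$ with absolute constants $c_1,c_2>0$.
The bound holds for both diagonals, and they cross.
Taking the more populated half of each shows that $\cN_{j+2}$ contains a ladder of size at least $M^{5/4}$ whenever $M\ge M_0$, for an absolute constant $M_0\ge2$.

Choose $j_0$ such that $\cN_{j_0}$ contains an $M_0$-ladder.
Then $|\cN_{j_0+2t}|\ge M_0^{(5/4)^t}$ for all $t\ge0$.
Since the sets $\cN_j$ increase with $j$, this completes the proof. \hfill$\blacksquare$

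\subsection{Proof of Theorem~\ref{thm:flow}}
Every move increases the total number of messages sent, so no configuration is visited twice.
For a dictionary protocol, let $\xi(\kappa,b)$ be the $\mathbb{P}$-probability that it visits $\kappa$ and makes the move $b$ there, and let $\nu$ be the law of its terminal configuration.
By Lemma~\ref{lem:state}, the next configuration has law $T(\cdot|\kappa,b)$, whatever the history and whichever users carry out the move.
Both sides of \eqref{eq:flow} then equal the probability of visiting $\kappa$.
By convexity, the type law of every $\mu\in\cS_\Sigma$ is feasible.

Conversely, let $(\xi,\nu)$ solve \eqref{eq:flow}.
At a non-terminal configuration $\kappa$, draw a move publicly with probability proportional to $\xi(\kappa,b)$, or use any move if these weights all vanish.
Assign its entries to eligible users by any fixed rule.
This is an LDP $\Sigma$-protocol.
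By induction on the total number of messages sent, it visits each $\kappa$ with probability equal to the right-hand side of \eqref{eq:flow}.
Its terminal configuration therefore has law $\nu$.
Its final law lies in $\cS_\Sigma$ by Proposition~\ref{prop:dictionary}, and averaging over $G$ gives a point of $\cS_\Sigma^G$ with the same type law.
A $G$-invariant law is determined by its type law, so the map is a bijection.

Finally, configurations and moves are vectors with entries in $\{0,\dots,n\}$, of lengths at most $|\cD_k|+2^m$ and $|\cD_k|$, respectively.
Proposition~\ref{prop:size} bounds these lengths in terms of $m$ and $k$. \hfill$\blacksquare$

\end{document}
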